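# Minmax Convex Pairs in Every Position

Claude

*Autonomous unpublished manuscript*

Two nonempty convex sets, each lying in a real Hilbert space, are called *compatible* if the equality $\inf_x\sup_y\langle x,y\rangle=\sup_y\inf_x\langle x,y\rangle$ holds for every feasible pair of congruent copies of them, placed in any common Hilbert space. We attach two transfinite ranks to each convex set, its *escape rank* and its *leak rank*. We prove that two sets are compatible if and only if the escape rank of each is at most the leak rank of the other. No closedness, boundedness or separability is assumed. This determines all maximal classes of convex sets in which any two members, distinct or not, are compatible. There are exactly $\aleph_1$ of them, one for each ordinal $1\le\alpha\le\omega_1$, and the first is the class of bounded convex sets. There are still $\aleph_1$ among closed sets, and exactly $n+1$ among subsets of $\mathbb R^n$.

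## 1. Two ranks and a criterion for compatible sets

Hilbert spaces are real and of arbitrary dimension. Convex sets are nonempty but need not be closed, linear and affine maps are continuous, and $\sup\emptyset=-\infty$. For subsets $X,Y$ of a Hilbert space put
$$\delta_Y^+(x):=\sup_{y\in Y}\langle x,y\rangle,\qquad \delta_X^-(y):=\inf_{x\in X}\langle x,y\rangle .$$
Following Greco [5], a pair $(X,Y)$ of convex sets is **minmax** if $\inf_X\delta_Y^+=\sup_Y\delta_X^-$. It is **feasible** if $\inf_X\delta_Y^+<+\infty$ or $\sup_Y\delta_X^->-\infty$. Feasibility is clearly necessary for the equality.

The criteria of [5] concern two sets in a given position, and a translation can destroy the minmax property [5, Remark 2.7]. Yet some minmax theorems ignore position. A feasible pair is minmax if one set is bounded and closed (von Neumann [11], Kneser [8]), if both are bounded [5, Proposition 4.1], or if both are finite-dimensional polyhedra (Fenchel [3]). Which pairs of shapes behave in this way?

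Call convex sets $X\subset E$ and $Y\subset F$ **compatible** if, for all affine isometries $S,T$ of $E,F$ into a common Hilbert space, $(SX,TY)$ is minmax whenever it is feasible. The isometries need not be onto.

The answer uses a scale of Hilbert spaces $H_\alpha$ and convex cones $K_\alpha\subset H_\alpha$, indexed by the ordinals.

- For $\alpha<\omega_1$, let $H_\alpha:=\ell^2(\alpha)$. Let $K_\alpha$ be the *lexicographic cone*, consisting of $0$ and the vectors whose first nonzero coordinate is positive.
- For $\alpha=\omega_1+\gamma$, let $H_\alpha:=K_\alpha:=\ell^2(\aleph_\gamma)$.

A convex set $X\subset E$ **escapes at level $\alpha$** if there is a linear map $S:E\to H_\alpha$ such that
$$(A)\qquad \delta^+_{SX}(u)=+\infty\quad\text{for every } u\in K_\alpha\setminus\{0\}.$$
At level $1$ this says that $X$ is unbounded. At a level $\alpha\ge\omega_1$ it says that $SX$ is dense in $H_\alpha$.

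A convex set $Y\subset F$ **leaks at level $\alpha$** if there are affine maps $g:F\to H_\alpha$ and $c:F\to\mathbb R$, and a sequence $(y_n)$ in $Y$, such that
$$(B)\qquad g(Y)\subset K_\alpha,\qquad g(y_n)\to0,\qquad c(y_n)\ge0>\sup\{c(y):y\in Y,\ g(y)=0\}.$$
For countable $\alpha$, the coordinates of $g$ cut out a chain of faces of $Y$. A leak means that approximate solutions of $g=0$ do better for $c$ than the last face does.

The **escape rank** $\operatorname{esc}X$ is the least level at which $X$ does not escape. It exists because $X$ has no dense image in a space of dimension larger than $\dim E$. The **leak rank** $\operatorname{lk}Y$ is the least level at which $Y$ leaks. If there is none, it is $\infty$, which exceeds every ordinal. Both ranks are at least $1$.

**Theorem 1.1 (A criterion for compatibility).** *Let $X\subset E$ and $Y\subset F$ be convex sets. The following properties are equivalent:*

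(1) *$X$ and $Y$ are compatible;*

(2) *for all affine maps $S,T$ of $E,F$ into a common Hilbert space, $(SX,TY)$ is minmax whenever it is feasible;*

(3) *$\operatorname{esc}X\le\operatorname{lk}Y$ and $\operatorname{esc}Y\le\operatorname{lk}X$.*

Property (2) says that every feasible zero-sum game on $X\times Y$ with a continuous biaffine payoff has a value.

A **minmax class** is a class of convex sets in which any two members, distinct or not, are compatible. Each such class is the domain of a theorem of the form "feasible implies minmax, in every position". Put
$$\mathcal M_\alpha:=\{X:\ \operatorname{esc}X\le\alpha\le\operatorname{lk}X\}.$$

**Theorem 1.2 (The maximal minmax classes).**

(4) *The maximal minmax classes are the $\mathcal M_\alpha$ with $1\le\alpha\le\omega_1$.*

(5) *Among closed convex sets, the maximal minmax classes are the traces of the $\mathcal M_\alpha$ with $2\le\alpha\le\omega_1$.*

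(6) *Among convex subsets of $\mathbb R^n$, they are the traces of the $\mathcal M_\alpha$ with $1\le\alpha\le n+1$.*

*In each case the listed classes are distinct, and every minmax class of the kind considered lies in one of them.*

We shall see that $\operatorname{esc}X\le k+1$, for finite $k$, exactly when $X$ lies within bounded distance of a subspace of dimension at most $k$. Also, $\operatorname{lk}Y=\infty$ exactly when all linear images of $Y$ are closed. So the three theorems recalled above are instances of (3) in which each inequality has $1$ on the left or $\infty$ on the right. The ranks in the following examples are justified by Section 3.

**(Ex A)** Let $Y:=\{(s,t)\in\mathbb R^2:\ (\min\{t,0\})^2\le s\le1,\ t\le1\}\setminus\{0\}$. This is a compact convex set with a non-exposed extreme point removed, and $\operatorname{esc}Y=1$, $\operatorname{lk}Y=2$. It is compatible with a closed solid circular cylinder, which has escape rank $2$. It is not compatible with $X:=\{(a,b):a\le-b^2\}$, which has escape rank $3$. Indeed $\inf_X\delta_Y^+=0$ and $\sup_Y\delta_X^-=-\infty$. □

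**(Ex B)** The space $\ell^2$ has escape rank $\omega_1+1$ and leak rank $\omega_1$, so it is not compatible with itself. Hence Fenchel's theorem for infinite-dimensional polyhedra [5, Proposition 3.4] does not extend to their congruent copies. □

The closest earlier work is [5, §4], where boundedness and closedness are characterized by quantifying over partners and translations, and its sequel [6] on pairs with one affine member. Data that never produce a duality gap have been characterized in finite dimensions by Shapiro and Nemirovski [15] for cones, and by Ernst and Volle [2] for convex programs. Theorem 1.1 decides every pair of convex sets, including pairs in which each set produces gaps with other partners.

The proof is a transfinite form of the facial reduction of Borwein and Wolkowicz [1]; a two-set version is given by Scott [14]. Pataki [12] relates the length of facial reduction to semidefinite duality gaps. Lexicographic descriptions of faces are due to Martínez-Legaz [10] and, in infinite dimensions, to Gorokhovik [4].

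As in [5], $B_R(0)$ is the open ball of radius $R$, $Y^-:=\{\delta_Y^+\le0\}$, and $X^\infty$ is the asymptotic cone of a closed convex set $X$.

## 2. Proof of Theorem 1.1

Replacing $(X,Y)$ by $(-Y,X)$ preserves feasibility and the minmax property. We begin with four elementary facts about the ranks.

(1) $X$ escapes at level $\alpha$ iff $\alpha<\operatorname{esc}X$, and $Y$ leaks at level $\alpha$ iff $\alpha\ge\operatorname{lk}Y$.

(2) Passing to a convex subset, the closure or an affine image does not increase the escape rank. Passing to an affine image does not decrease the leak rank.

(3) If all affine images of $Y$ in $H_\alpha\times\mathbb R$ are closed, then $\operatorname{lk}Y>\alpha$. If $\operatorname{lk}Y>\alpha\ge\omega_1$, then all affine images of $Y$ in $H_\alpha$ are closed.

(4) If $\operatorname{lk}Y>\omega_1$, then $\operatorname{esc}Y\le\omega_1$.

For $\beta<\alpha$ there is a linear isometry $j:H_\beta\to H_\alpha$ with $jK_\beta\subset K_\alpha$. Using $j^*S$ in (A) and $jg$ in (B) gives (1). Fact (2) is immediate from the definitions.

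For the first part of (3), suppose that (B) holds. Since $g(Y)$ is closed, some $y_0\in Y$ has $g(y_0)=0$, and then $c(y_0)<0$. The segment $[y_0,y_n]$ contains a zero $y_n'$ of $c$, and $g(y'_n)\to0$. Thus the closed set $(g,c)(Y)$ contains $(0,0)$, contrary to (B). For the second part, a point $v\in\overline{TY}\setminus TY$ would give a leak with $g=T-v$ and $c=0$.

For (4), a dense image of $Y$ in $\ell^2$ would be all of $\ell^2$ by (3). But $\ell^2$ has non-closed linear images in $\ell^2$, which contradicts (3).

Call $X$ **narrow** if $\operatorname{esc}X\le\omega_1$, that is, if no linear image of $X$ is dense in $\ell^2$. The first two lemmas extract geometry from the absence of dense images. Asymptotic behaviour of the kind in Lemma 2.1 is familiar from the theory of well-positioned sets; see [9].

**Lemma 2.1.** *Let $X$ be closed, convex and narrow. If $x_n\in X$ and $\|x_n\|\to\infty$, then a subsequence of $v_n:=x_n/\|x_n\|$ converges weakly to a nonzero vector of $X^\infty$.*

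**Proof.** We may assume $v_n\rightharpoonup a$. For $x\in X$, the points $x+(x_n-x)/\|x_n\|$ eventually lie in $X$ and converge weakly to $x+a$. So $a\in X^\infty$.

Suppose $a=0$, and let $(z_n)_{n\ge1}$ be dense in $\ell^2$. Passing to a subsequence of $(x_n)$, arrange that $\|x_n\|\ge2^n\|z_n\|$ and $|\langle v_m,v_n\rangle|\le2^{-m-n}$ for $m\ne n$. For finitely supported $(t_n)$ we then have
$$\Big\|\sum t_nv_n\Big\|^2\ge\frac23\sum t_n^2,\qquad\Big\|\sum t_n\frac{z_n}{\|x_n\|}\Big\|^2\le\frac13\sum t_n^2 .$$
Hence $x_n\mapsto z_n$ extends to a bounded linear map. It sends $X$ to a dense set, a contradiction. □

The next lemma is a $\Delta$-system argument. It is trivial in separable spaces.

**Lemma 2.2.** *Let $\kappa$ be an uncountable cardinal. If no linear image of the convex set $X$ is dense in $\ell^2(\kappa)$, then $X\subset U+B_R(0)$ for some $R>0$ and some closed subspace $U$ with $\dim U<\kappa$.*

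**Proof.** Suppose there are no such $U$ and $R$. Write $E=\ell^2(I)$, and call a vector *simple* if it has finite support and rational coordinates. Let $Q$ be the set of simple vectors in $X+B_1(0)$. Since $X\subset\overline Q$,
$$\sup_{q\in Q}\|q|_{I\setminus J}\|=+\infty\quad\text{whenever }J\subset I,\ |J|<\kappa. \tag{$*1$}$$
For $p$ simple and $n\ge1$, choose a maximal family $\mathcal F(p,n)$ of disjointly supported vectors $z$ with $p+z\in Q$ and $\|z\|\ge4^n$.

Fix $n$ and an uncountable regular cardinal $\mu\le\kappa$. We claim that $|\mathcal F(p,n)|\ge\mu$ for some $p$. Otherwise start from $J_0:=\emptyset$. Obtain $J_{k+1}$ by adding to $J_k$ the supports of all members of all $\mathcal F(p,n)$ with $p$ supported in $J_k$. By regularity, $J:=\bigcup_kJ_k$ has cardinality less than $\mu$. By $(*1)$, some $q\in Q$ has $\|q|_{I\setminus J}\|\ge4^n$. The vector $q|_{I\setminus J}$ can then be added to $\mathcal F(q|_J,n)$, against maximality.

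If $\kappa$ is regular, apply the claim with $\mu=\kappa$. Otherwise apply it to $\operatorname{cf}\kappa$ uncountable regular cardinals cofinal in $\kappa$. In either case we obtain a set $\mathcal P$ of fewer than $\kappa$ simple vectors with this property: for each $n$ and each cardinal $\nu<\kappa$, some $p\in\mathcal P$ has $|\mathcal F(p,n)|>\nu$.

By a recursion of length $\kappa$, choose vectors
$$z_{n,\xi}\in\bigcup_{p\in\mathcal P}\mathcal F(p,n)\qquad(n\ge1,\ \xi<\kappa)$$
whose supports are disjoint from each other and from those of all $p\in\mathcal P$. This is possible because at each stage fewer than $\kappa$ coordinates are forbidden, and each of them excludes at most one member of a given family.

Let $(e_\xi)$ be the canonical basis of $\ell^2(\kappa)$. Set $Sz_{n,\xi}:=(-2)^ne_\xi$, and $S:=0$ on the orthogonal complement of the $z_{n,\xi}$. Then $\|S\|\le\sum2^{-n}$, and $S$ vanishes on $\mathcal P$. So $SQ$ contains every $(-2)^ne_\xi$. Each nonzero linear functional is therefore unbounded above on $SQ$, and hence on $SX$. Thus $SX$ is dense. □

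The following is a counterpart of [5, Proposition 3.6] for narrow sets.

**Lemma 2.3.** *Let $X,Y\subset E$ be convex, with $X$ closed and narrow. If $X^\infty\cap Y^-=\{0\}$, then $(X,Y)$ is minmax.*

**Proof.** Let $m>\sup_Y\delta_X^-$ be real, and put $X(y):=\{x\in X:\langle x,y\rangle\le m\}$. It suffices to find a point common to all $X(y)$, $y\in Y$. These sets have the finite intersection property, by the von Neumann–Kneser theorem [5, Proposition 3.3] applied to $X$ and the polytopes in $Y$. By weak compactness, we need only show that one finite intersection is bounded.

By Lemma 2.2 with $\kappa=\aleph_1$, the cone $X^\infty$ lies in a separable closed subspace $U$. Choose $y_k\in Y$ whose projections on $U$ are dense in the projection of $Y$. Suppose that for every $n$ there is $x_n\in X(y_1)\cap\dots\cap X(y_n)$ with $\|x_n\|\ge n$. Lemma 2.1 gives $a\in X^\infty\setminus\{0\}$ with $\langle a,y_k\rangle\le0$ for all $k$. As $a\in U$, it follows that $a\in Y^-$, a contradiction. □

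We reduce the general case to Lemma 2.3 by repeatedly projecting $X$ and cutting $Y$. Given vectors $(a_\xi)_{\xi<\alpha}$ and an ordinal $\xi\le\alpha$, let $P_\xi$ be the orthogonal projection onto $N_\xi:=\{a_\eta:\eta<\xi\}^\perp$. Put
$$X_\xi:=\overline{P_\xi X},\qquad Y_\xi:=Y\cap N_\xi,$$
where $Y_\xi$ may be empty. Call the family a **flag** of $(X,Y)$ if each $a_\xi$ is a unit vector of $X_\xi^\infty\cap Y_\xi^-$. Since $X_\xi^\infty\subset N_\xi$, a flag is orthonormal. It is *maximal* if $X_\alpha^\infty\cap Y_\alpha^-=\{0\}$.

**Lemma 2.4 (Reduction along a flag).** *Let $X,Y\subset E$ be convex, with $X$ narrow and $\operatorname{esc}X\le\operatorname{lk}Y$. Then $(X,Y)$ has a maximal flag, of countable length $\alpha<\operatorname{esc}X$, and:*

(5) *$\delta_X^-=-\infty$ on $Y\setminus Y_\alpha$;*

(6) *if $Y_\alpha\ne\emptyset$, then $\sup_Y\delta_X^-=\inf_{X_\alpha}\delta^+_{Y_\alpha}$;*

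(7) *if $\beta\le\alpha$, $y_n\in Y$ and $\langle a_\xi,y_n\rangle\to0$ for each $\xi<\beta$, then $Y_\beta\neq\emptyset$ and $\limsup_n\langle x,y_n\rangle\le\delta^+_{Y_\beta}(x)$ for every $x\in E$.*

**Proof.** By Lemma 2.2, $X\subset U+B_R(0)$ with $U$ closed and separable. A vector of $U^\perp\cap N_\xi$ gives a functional bounded on $X_\xi$, so it is orthogonal to $a_\xi$. By induction, every flag lies in $U$. The transfinite process of extending a flag therefore stops at a countable length $\alpha$.

Let $Sx:=(\langle a_\xi,x\rangle)_{\xi<\alpha}$. If $u\in K_\alpha$ has its first nonzero coordinate at $\xi$, then $S^*u\in N_\xi$ and $\langle S^*u,a_\xi\rangle>0$. Hence $\delta^+_{SX}(u)=\delta^+_{X_\xi}(S^*u)=+\infty$. Thus $\alpha<\operatorname{esc}X$.

For $y\in Y\setminus Y_\alpha$, let $\xi$ be the first index with $\langle a_\xi,y\rangle\ne0$. Then
$$y\in Y_\xi\quad\text{and}\quad\langle a_\xi,y\rangle<0. \tag{$*2$}$$
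So $\delta_X^-(y)=\delta^-_{X_\xi}(y)=-\infty$, which proves (5). Consequently $\sup_Y\delta_X^-=\sup_{Y_\alpha}\delta^-_{X_\alpha}$. The set $X_\alpha$ is narrow by (2), so Lemma 2.3 gives (6).

For (7), choose weights $w_\xi>0$ with
$$\sum_{\xi<\beta}w_\xi^2\big(1+\sup_n\langle a_\xi,y_n\rangle^2\big)<\infty,$$
and set $g(y):=(-w_\xi\langle a_\xi,y\rangle)_{\xi<\beta}$. Then $g(Y)\subset K_\beta$ by $(*2)$, and $g(y_n)\to0$ by dominated convergence. The zero set of $g$ in $Y$ is $Y_\beta$. Suppose $\delta^+_{Y_\beta}(x)<m<\limsup_n\langle x,y_n\rangle$ for some real $m$. Then $c:=\langle x,\cdot\rangle-m$ and a subsequence of $(y_n)$ give a leak at level $\beta<\operatorname{lk}Y$, which is impossible. This proves the inequality, and the case $x=0$ shows $Y_\beta\ne\emptyset$. □

Each rank inequality yields one half of the *boundary negligibility* of [5]. This is what allows us to take closures during the reduction.

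**Lemma 2.5 (Boundary negligibility).** *Let $X,Y\subset E$ be convex.*

(8) *If $\operatorname{esc}X\le\operatorname{lk}Y$, then $\sup_Y\delta_X^-=\sup_{\overline Y}\delta_X^-$.*

(9) *If $\operatorname{esc}Y\le\operatorname{lk}X$, then $\inf_X\delta_Y^+=\inf_{\overline X}\delta_Y^+$.*

**Proof.** Statement (9) is (8) for $(-Y,X)$. To prove (8), take $\bar y\in\overline Y$ with $\delta_X^-(\bar y)$ finite. Put $Z:=Y-\bar y$ and choose $z_n\in Z$ with $z_n\to0$. Since $\delta_X^-$ is superadditive, it suffices to show $\sup_Z\delta_X^-\ge0$.

*First case: $X$ is narrow.* Apply Lemma 2.4 to $(X,Z)$. By (7), $Z_\alpha\neq\emptyset$ and $\delta^+_{Z_\alpha}\ge0$ on $E$. Now use (6).

*Second case: $\operatorname{esc}X=\omega_1+\gamma$ with $\gamma\ge1$.* By Lemma 2.2, $X\subset U+B_R(0)$, where $U$ embeds isometrically in some $H_\beta$ with $\omega_1\le\beta<\operatorname{esc}X$. Let $g$ be the projection onto $U$ followed by this embedding. Take $c:=\langle x,\cdot\rangle+\varepsilon$, with $x\in E$ and $\varepsilon>0$ arbitrary. As $Z$ does not leak at level $\beta$, we get $\delta^+_{Z\cap U^\perp}(x)\ge-\varepsilon$. Hence $0\in\overline{Z\cap U^\perp}$. Since $\delta_X^-(z)\ge-R\|z\|$ on $U^\perp$, the claim follows. □

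**Proposition 2.6 (Necessary condition).** *If $X,Y$ are convex and $\operatorname{lk}Y<\operatorname{esc}X$, then some pair of affine images of $X$ and $Y$ is feasible but not minmax.*

**Proof.** Both (A) and (B) hold at level $\alpha:=\operatorname{lk}Y$. Translate $X$ so that $0\in X$. Let $Z:=\{y\in Y:g(y)=0\}$. If $Z$ is empty, replace $c$ by $0$, which preserves (B). The maps $x\mapsto(Sx,1)$ and $y\mapsto(-g(y),c(y))$ produce the payoff
$$f(x,y)=c(y)-\langle Sx,g(y)\rangle .$$
By (A), $\inf_Xf(\cdot,y)=-\infty$ for $y\in Y\setminus Z$. So $\sup_Y\inf_Xf=\sup_Zc<0$. The sequence $(y_n)$ shows that $\inf_X\sup_Yf\ge0$. If $Z\neq\emptyset$, the first value is finite. If $Z=\emptyset$, the second is finite because $f(0,\cdot)=0$. □

**Proposition 2.7 (Sufficient condition).** *A feasible pair $(X,Y)$ of convex sets with $\operatorname{esc}X\le\operatorname{lk}Y$ and $\operatorname{esc}Y\le\operatorname{lk}X$ is minmax.*

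**Proof.** If $X$ is not narrow, then $\operatorname{lk}Y>\omega_1$, so $Y$ is narrow by (4). Passing to $(-Y,X)$ if necessary, assume that $X$ is narrow, and take the flag of Lemma 2.4. Fix a real $m<\inf_X\delta_Y^+$; if there is none, there is nothing to prove. We show by induction on $\xi\le\alpha$ that
$$\delta^+_{Y_\xi}\ge m\quad\text{on }X. \tag{$*3$}$$

Note first that $(*3)$ forces $Y_\xi\ne\emptyset$ and $\delta^+_{Y_\xi}\ge m$ on $P_\xi X$. By (2),
$$\operatorname{esc}Y_\xi\le\operatorname{esc}Y\le\operatorname{lk}X\le\operatorname{lk}P_\xi X.$$
So, by (9), the inequality $(*3)$ implies
$$\delta^+_{Y_\xi}\ge m\quad\text{on }X_\xi. \tag{$*4$}$$

For $\xi=0$, $(*3)$ holds by the choice of $m$.

*Limit step.* Let $\xi_n<\xi$ increase to the countable limit ordinal $\xi$. For $x\in X$, choose $y_n\in Y_{\xi_n}$ with $\langle x,y_n\rangle\ge m-1/n$, and apply (7) with $\beta=\xi$.

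*Successor step.* Assume $(*3)$ for some $\xi<\alpha$, and write $a:=a_\xi$. Since $P_\xi x+ta\in X_\xi$, $(*4)$ gives
$$\delta^+_{Y_\xi}(x+ta)\ge m\qquad(x\in X,\ t\ge0). \tag{$*5$}$$

Suppose $\delta^+_{Y_\xi}(a)<0$. Then $Y_\alpha=\emptyset$, so $\sup_Y\delta_X^-=-\infty$ by (5). Feasibility provides $x\in X$ with $\delta_Y^+(x)<+\infty$. But then
$$\delta^+_{Y_\xi}(x+ta)\le\delta_Y^+(x)+t\,\delta^+_{Y_\xi}(a)\to-\infty,$$
against $(*5)$. Hence $\delta^+_{Y_\xi}(a)=0$, and (7) provides a point $y_0\in Y_{\xi+1}$.

Now suppose $\delta^+_{Y_{\xi+1}}(x)<m'<m$ for some $x\in X$. By (7) there is $\varepsilon>0$ such that
$$\langle x,y\rangle\le m'\quad\text{whenever }y\in Y_\xi\text{ and }\langle a,y\rangle\ge-\varepsilon. \tag{$*6$}$$
Put $t:=(m'-\langle x,y_0\rangle)/\varepsilon\ge0$. Take $y\in Y_\xi$ and let $s:=-\langle a,y\rangle\ge0$. If $s\le\varepsilon$, then $\langle x+ta,y\rangle\le m'$ by $(*6)$. If $s>\varepsilon$, apply $(*6)$ to $y_0+(\varepsilon/s)(y-y_0)$. This gives $\langle x,y-y_0\rangle\le ts$, whence $\langle x+ta,y\rangle\le\langle x,y_0\rangle\le m'$. Thus $\delta^+_{Y_\xi}(x+ta)\le m'$, against $(*5)$. The induction is complete.

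Finally, (6) and $(*4)$ with $\xi=\alpha$ give $\sup_Y\delta_X^-\ge m$. □

**Proof of Theorem 1.1.** "(3§1) ⟹ (2§1)" follows from (2) and Proposition 2.7. "(2§1) ⟹ (3§1)" follows from Proposition 2.6 and symmetry. "(2§1) ⟹ (1§1)" is trivial.

"(1§1) ⟹ (2§1)". Let $S,T$ be affine maps into $H$. After multiplying them by a positive constant, we may assume that their linear parts $S_0,T_0$ have norm at most $1$. The usual dilations
$$S'x:=\big(Sx,(I-S_0^*S_0)^{1/2}x,0\big),\qquad T'y:=\big(Ty,0,(I-T_0^*T_0)^{1/2}y\big)$$
are affine isometries into $H\times E\times F$, and $\langle S'x,T'y\rangle=\langle Sx,Ty\rangle$. □

## 3. Some convex sets with prescribed ranks

We first describe the finite escape ranks. We then show that every level of the scale is needed.

**Proposition 3.1 (Finite escape ranks).** *Let $k\ge0$ be an integer. A convex set $X$ has $\operatorname{esc}X\le k+1$ iff it lies within bounded distance of a subspace of dimension at most $k$.*

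**Proof.** If $X$ lies within bounded distance of such a subspace, then on each linear image of $X$ in $\mathbb R^{k+1}$ some functional $u\ne0$ is bounded. One of $\pm u$ belongs to $K_{k+1}$, so (A) fails.

Conversely, let $\operatorname{esc}X\le k+1$. Lemma 2.4, applied to $(X,\{0\})$, gives a flag of length $\alpha\le k$ with $X_\alpha^\infty=\{0\}$. By Lemma 2.1, $X_\alpha$ is bounded. □

Together with (3§2) and Theorem 1.1, this gives minmax theorems that do not mention ranks.

**Corollary 3.2.** *A feasible pair $(X,Y)$ of convex sets is minmax in either of these cases:*

(1) *all linear images of $X$ and of $Y$ in Hilbert spaces are closed;*

(2) *$X$ and $Y$ lie within bounded distance of subspaces of finite dimensions $p$ and $q$ respectively, and all linear images of $X$ in $\mathbb R^{q+1}$ and of $Y$ in $\mathbb R^{p+1}$ are closed.* □

The *leading index* of a nonzero vector of $\ell^2(\alpha)$ is the position of its first nonzero coordinate.

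**Lemma 3.3.** *Let $\alpha,\beta<\omega_1$. If a linear map $A:H_\beta\to H_\alpha$ sends $K_\beta\setminus\{0\}$ into $K_\alpha\setminus\{0\}$, then $\beta\le\alpha$.*

**Proof.** For $\xi<\eta<\beta$, the vector $Ae_\xi-tAe_\eta$ lies in $K_\alpha$ for every $t>0$. So the leading index of $Ae_\xi$ is smaller than that of $Ae_\eta$. This defines a strictly increasing map from $\beta$ to $\alpha$. □

**Proposition 3.4 (Prescribed escape).** *For each ordinal $\alpha$ there is a closed convex set $L_\alpha\subset H_\alpha$ with $\operatorname{esc}L_\alpha=\alpha+1$. Its leak rank is $\infty$ if $\alpha<\omega_1$, and $\omega_1$ otherwise.*

**Proof.** *First case: $\alpha<\omega_1$.* Let $\varphi(s):=0$ on $[0,1]$ and $\varphi(s):=s\log s$ for $s\geq1$. This function is convex and nondecreasing. Choose summable numbers $b_\eta>0$ for $\eta<\alpha$, and write $x_{>\eta}$ for the part of $x$ beyond the index $\eta$. Consider the closed convex sets
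$$L^\xi:=\{x\in H_\alpha:\ x_\eta=0\text{ for }\eta<\xi,\quad x_\eta\ge b_\eta\varphi(\|x_{>\eta}\|)\text{ for }\xi\le\eta<\alpha\},$$
and put $L_\alpha:=L^0$. Let $Q_\xi$ be the projection that erases the coordinates below $\xi$. We claim that
$$Q_\xi L_\alpha=L^\xi. \tag{$*1$}$$

The inclusion $\subset$ is clear. Conversely, take $x\in L^\xi$. Put $R:=\max\{1,\|x\|\}$ and $G(t):=R^{\exp t}$ for $t\geq0$. Then $G$ is convex and $G'=\varphi(G)$. For $\eta\le\xi$ let $t_\eta:=\sum_{\eta\le\zeta<\xi}b_\zeta$. Define
$$\tilde x_\eta:=G(t_\eta)-G(t_{\eta+1})\ \text{ for }\eta<\xi,\qquad \tilde x_\eta:=x_\eta\ \text{ for }\eta\geq\xi.$$
The intervals $[t_{\eta+1},t_\eta]$ do not overlap. So the new coordinates are summable, and for $\eta<\xi$,
$$\|\tilde x_{>\eta}\|\le R+G(t_{\eta+1})-G(0)=G(t_{\eta+1}).$$
By convexity, $\tilde x_\eta\ge b_\eta G'(t_{\eta+1})\ge b_\eta\varphi(\|\tilde x_{>\eta}\|)$. Thus $\tilde x\in L_\alpha$, which proves $(*1)$.

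Let $u\in K_\alpha\setminus\{0\}$ have leading index $\xi$. For $x\in L^\xi$ and $s:=\|x_{>\xi}\|$,
$$\langle u,x\rangle\ge\tfrac12u_\xi x_\xi+\big(\tfrac12u_\xi b_\xi\varphi(s)-\|u\|s\big).$$
Since $x_\xi\geq0$ and $\varphi(s)/s\to\infty$, we see that
$$\text{on }L^\xi\text{ the functional }u\text{ is bounded below and has bounded sublevel sets.} \tag{$*2$}$$
It is unbounded above there, because $L^\xi$ contains $te_\xi$ for $t\ge0$. As $H_\alpha=K_\alpha\cup(-K_\alpha)$, $(*1)$ now gives
$$\delta^+_{L_\alpha}(u)=+\infty\iff u\in K_\alpha\setminus\{0\}. \tag{3}$$
So $L_\alpha$ escapes at level $\alpha$. If $S$ witnessed escape at level $\alpha+1$, then by (3) the adjoint $S^*$ would contradict Lemma 3.3. Hence $\operatorname{esc}L_\alpha=\alpha+1$.

It remains to show that $TL_\alpha$ is closed for every linear $T\ne0$. Let $\xi$ be the least index with $Te_\xi\ne0$. Then $T=TQ_\xi$, so $TL_\alpha=TL^\xi$. The vector $u:=T^*Te_\xi$ belongs to $K_\alpha$ and has leading index $\xi$. If $x_n\in L^\xi$ and $Tx_n\to v$, then $\langle u,x_n\rangle$ is bounded, so $(x_n)$ is bounded by $(*2)$. A weak cluster point $x\in L^\xi$ satisfies $Tx=v$. By (3§2), $\operatorname{lk}L_\alpha=\infty$.

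*Second case: $\alpha\ge\omega_1$.* Take $L_\alpha:=H_\alpha$. Its escape rank is $\alpha+1$ by comparison of dimensions. It has a non-closed image in $\ell^2$, so it leaks at level $\omega_1$. Suppose (B) holds at a countable level. By induction, each coordinate of $g$ is a nonnegative affine function on the whole space. It is therefore constant, and hence zero because $g(y_n)\to0$. But $g=0$ contradicts (B). □

In particular, case (1) of Corollary 3.2 covers sets that are not within bounded distance of any finite-dimensional subspace.

**Proposition 3.5 (Prescribed leaks).** *For each ordinal $\beta\ge1$ there is a bounded convex set $D_\beta\subset H_\beta$ with $\operatorname{lk}D_\beta=\beta$. If $\beta\le\omega_1$, there is also a closed convex set $\widehat D_\beta$ with $\operatorname{esc}\widehat D_\beta=2$ and $\operatorname{lk}\widehat D_\beta=\beta$.*

**Proof.** Let $C\ne\{0\}$ be a bounded closed convex set having $0$ as an extreme point, and put $D:=C\setminus\{0\}$. We claim that
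$$D\text{ leaks at level }\alpha\iff\text{some linear }g\text{ maps }D\text{ into }K_\alpha\setminus\{0\}. \tag{$*3$}$$
For "⟸", take $c=0$ and $y_n=y/n$ with $y\in D$. For "⟹", a weak cluster point $\bar y\in C$ of $(y_n)$ has $g(\bar y)=0$ and $c(\bar y)\ge0$. By (B), $\bar y=0$. So $g$ is linear and $c(0)\ge0$. If $g(y)=0$ for some $y\in D$, then the points $y/n$ contradict (B). This proves $(*3)$.

In each of the following cases $C\subset K_\beta$, so $D_\beta:=C\setminus\{0\}$ leaks at level $\beta$. We exclude the lower levels.

*First case: $\beta<\omega_1$.* Let $C:=\{u:\|u\|\le1,\ \delta^-_{L_\beta}(u)\ge-1\}$. By (3), $C$ generates the pointed cone $K_\beta$, so $0$ is extreme in $C$. Now use $(*3)$ and Lemma 3.3.

*Second case: $\beta=\omega_1$.* Let $J$ be an injective compact self-adjoint operator on $\ell^2$, and let $v$ be a unit vector outside its range. Put $C:=\{J(w-v):\|w\|\le1\}$. If a linear functional $u$ is nonnegative on $C$, then $Ju$ is a multiple of $v$, so $u=0$. By induction on the coordinates, a linear map sending $C$ into a lexicographic cone is zero. Now use $(*3)$.

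*Third case: $\beta=\omega_1+\gamma$ with $\gamma\ge1$.* Let $C$ be the coordinatewise nonnegative part of the closed unit ball. If $g:H_\beta\to H_\alpha$ is linear and $\alpha<\beta$, then the range of $g^*$ is supported on fewer than $\aleph_\gamma$ coordinates. So $g$ annihilates a basis vector, and $(*3)$ applies again.

*Closed sets.* Let $\beta\le\omega_1$, and give $C$ the weak topology. Put $q(u):=\|Ju\|$, where $J$ is an injective compact operator on $H_\beta$. Then $q$ is continuous on the compact convex set $C$. Its upper envelope $h$, the infimum of its continuous affine majorants, is concave, bounded and upper semicontinuous, and it agrees with $q$ at every extreme point [13, §3]. Hence $h(0)=0$ and $h>0$ on $D_\beta$. Therefore
$$\widehat D_\beta:=\{(u,t)\in C\times\mathbb R:\ t\,h(u)\ge1\}$$
is closed and convex, and it projects onto $D_\beta$. Thus $\operatorname{lk}\widehat D_\beta\le\beta$, and $\operatorname{esc}\widehat D_\beta=2$ by Proposition 3.1.

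Suppose that $g$, $c$ and $(u_n,t_n)$ give a leak of $\widehat D_\beta$ at level $\alpha$. A weak cluster point of the sequence would contradict (B), so $t_n\to+\infty$. Since $(u_n)$ is bounded and $g(u_n,t_n)\to0$, the map $g$ does not depend on $t$. Likewise, the coefficient of $t$ in $c$ is nonnegative. If $g$ has no zero in $D_\beta$, then $D_\beta$ leaks at level $\alpha$ with $c=0$. Otherwise (B) forces that coefficient to vanish, and again $D_\beta$ leaks at level $\alpha$. Hence $\alpha\ge\beta$. □

## 4. A characterization of the ranks and of the maximal minmax classes

The sets just constructed show that both ranks are determined by the compatibility relation itself.

**Proposition 4.1 (Rank characterization).** *A convex set $Z$ is compatible with $D_\beta$ iff $\operatorname{esc}Z\le\beta$. It is compatible with $L_\alpha$ iff $\operatorname{lk}Z>\alpha$. Consequently, two convex sets have the same compatible partners iff they have the same escape rank and the same leak rank.*

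**Proof.** Apply Theorem 1.1 with Propositions 3.4 and 3.5. In each case the other inequality of (3§1) is automatic. For $D_\beta$ it reads $1\le\operatorname{lk}Z$. For $L_\alpha$ with $\alpha<\omega_1$ it reads $\operatorname{esc}Z\le\infty$. For $\alpha\ge\omega_1$ it follows from $\operatorname{lk}Z>\alpha$ by (4§2). □

**Proof of Theorem 1.2.** Each $\mathcal M_\alpha$ is a minmax class, by Theorem 1.1.

*Every minmax class lies in a listed one.* Let $\mathcal C$ be a nonempty minmax class. Each $X\in\mathcal C$ satisfies $\operatorname{esc}X\le\operatorname{lk}X$, so it is narrow by (4§2). Hence $\alpha:=\sup_{X\in\mathcal C}\operatorname{esc}X$ satisfies $1\le\alpha\le\omega_1$, and Theorem 1.1 gives $\mathcal C\subset\mathcal M_\alpha$. If the members of $\mathcal C$ are closed and $\alpha=1$, then they are weakly compact. They then have leak rank $\infty$, so $\mathcal C\subset\mathcal M_2$. If the members lie in $\mathbb R^n$, then $\alpha\le n+1$ by Proposition 3.1.

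*The listed classes are maximal.* The class $\mathcal M_\alpha$ contains $D_\alpha$ and all $L_\xi$ with $\xi<\alpha$. By Proposition 4.1, a set $Z$ compatible with all of these has $\operatorname{esc}Z\le\alpha\le\operatorname{lk}Z$. For closed sets and $\alpha\ge2$, use $\widehat D_\alpha$ in place of $D_\alpha$. For subsets of $\mathbb R^n$ and $\alpha\le n+1$, all these test sets have copies in $\mathbb R^n$, except $D_{n+1}$. That set is not needed, since $\operatorname{esc}Z\le n+1$ holds automatically.

*The listed classes are distinct.* If $\alpha<\alpha'\le\omega_1$, then $L_\alpha\in\mathcal M_{\alpha'}\setminus\mathcal M_\alpha$. This set is closed, and it has a copy in $\mathbb R^n$ when $\alpha\le n$. □

**Remark 4.2 (Compatibility as intersection of intervals).** A set $X$ is compatible with itself iff the interval $[\operatorname{esc}X,\operatorname{lk}X]$ is nonempty. Two such sets are compatible iff their intervals meet. The bounded closed convex sets are exactly those whose interval is $[1,\infty]$, in agreement with [5, Theorem 4.3]. □

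**Remark 4.3 (The two ends of the list in $\mathbb R^n$).** The first class in (6§1) consists of the bounded sets. A member of the last class is compatible with $\mathbb R^n$, so all its linear images are closed by [5, Proposition 4.2]. The converse follows from (3§2). The last class therefore consists of the convex sets with closed projections studied by Klee [7], and it contains Fenchel's polyhedra. Exactly $n-1$ further maximal classes occur between these two in the list. □
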